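\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[toc,page]{appendix}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\xbar}{\overline{x}}
\newcommand{\ybar}{\overline{y}}
\newcommand{\zbar}{\overline{z}}
\newcommand{\Vrel}{V^{\mathrm{rel}}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem*{Thm*}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Prbm}{Problem}
\newtheorem*{Prbm*}{Problem}
\newtheorem{Ex}{Example}
\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}

\title{Duality for the quadratic optimal transportation problem with measurable and singular positive semi-definite costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

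\section{Introduction}

\subsection{Introduction}
Duality for the classical optimal transportation problem (OT) needs almost no regularity of the cost. It holds for non-negative lower semi-continuous costs \cite{Kel}, and for non-negative Borel costs that are finite almost everywhere and admit a plan of finite cost \cite{BS}. For an arbitrary non-negative Borel cost, the dual value is a relaxed primal value \cite{BLS}. This paper develops a theory of the same scope for the quadratic optimal transportation problem (QOT).
\begin{Prbm*}[QOT]
\[
\inf_{\pi\in\Pi(\mu,\nu)}\iint c(z,\zbar)\,d\pi(z)\,d\pi(\zbar).
\]
\end{Prbm*}

Jeong \cite{J} considered two classes of costs for this problem. A cost is \emph{positive semi-definite} if its quadratic form is non-negative on signed measures with zero marginals. It is \emph{squared} if $c(z,\zbar)=\int S(z,w)S(\zbar,w)\,d\omega(w)$, which is a stronger requirement. Write $S^f=\int S(\cdot,w)f(w)\,d\omega(w)$. For compact spaces and continuous $S$, Theorem 4.2 of \cite{J} states that
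\begin{equation}\label{eqn: jeong}
\inf_{\pi}\sqrt{\iint c\,d\pi\,d\pi}
=\sup_{\substack{\|f\|_{L^2(\omega)}\le 1\\ \phi(x)+\psi(y)\le S^f(x,y)}}\left(\int\phi\,d\mu+\int\psi\,d\nu\right).
\end{equation}
The supremum is attained if $S$ is uniformly continuous \cite[Proposition 4.3]{J}. Dual formulas have also been found for several Gromov--Wasserstein costs \cite{ZGMS,HFV,RMPG}, and for differences of convex energies on compact spaces \cite{HGFV}. All of these concern continuous costs.

Our goal is to remove the square root assumption, together with compactness of the spaces, continuity of the cost and finiteness of the cost.

\begin{Thm*}[Duality, rough statement]
Let the spaces be Polish. Let $c$ be symmetric, Borel and bounded below, with the value $+\infty$ allowed, and put $P=\mu\otimes\nu$.
\begin{enumerate}
\item Suppose that $c$ is positive semi-definite and $P$ has finite cost. Then $c$ determines a Hilbert space $H$ such that
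\[
\inf_\pi\iint c\,d\pi\,d\pi=\max_{(f,\phi,\psi)}\left(2\int\phi\,d\mu+2\int\psi\,d\nu-\|f\|_H^2\right)-\iint c\,dP\,dP,
\]
where the triples satisfy a linear constraint like the one in \eqref{eqn: jeong}. A version with a supremum holds as soon as $P$ is absolutely continuous with respect to a plan of finite cost.
\item For bounded $c$, the latter version holds for $c$ and all its linear perturbations if and only if $c$ is positive semi-definite on $\Pi(\mu,\nu)$.
\item For measurable $S$, the right hand side of \eqref{eqn: jeong} equals a relaxed version of the left hand side. Formula \eqref{eqn: jeong} itself holds if $c$ is lower semi-continuous, and also if $c$ is real-valued and some plan has finite cost.
\end{enumerate}
\end{Thm*}
The precise statements are Theorems \ref{thm: main}, \ref{thm: converse} and \ref{thm: squared}. In particular, \eqref{eqn: jeong} holds for the Coulomb and Riesz costs $|z-\zbar|^{-s}$, $0<s<d$, on $\R^d$ with arbitrary marginals. For these costs, Theorem \ref{thm: riesz} gives conditions under which the optimal potentials are bounded and H\"older continuous.

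Section \ref{sec: qot} sets up the problem and compares it with earlier work. Section \ref{sec: prop} constructs potentials and square roots. Sections \ref{sec: dual} and \ref{sec: sq} prove the duality theorems. The appendices contain the classical results that we quote and two postponed proofs.

\subsection{Notations}
Throughout, $\mu$ and $\nu$ are probability measures on Polish spaces $X$ and $Y$. Points of $Z=X\times Y$ are written $z=(x,y)$ and $\zbar=(\xbar,\ybar)$. A \emph{measure} on $Z$ is finite, non-negative and Borel, unless it is called signed. The marginals of $\gamma$ are $\gamma_X$ and $\gamma_Y$, and $\|\gamma\|_{TV}$ is the total mass of $|\gamma|$. We write $\Pi=\Pi(\mu,\nu)$ for the set of \emph{plans}, that is, measures with marginals $\mu$ and $\nu$, and we write $P=\mu\otimes\nu$. Potentials $\phi$ and $\psi$ are Borel functions on $X$ and $Y$ with values in $[-\infty,\infty)$. We set
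\[
(\phi\oplus\psi)(x,y)=\phi(x)+\psi(y),\qquad J(\phi,\psi)=\int\phi\,d\mu+\int\psi\,d\nu ,
\]
and we use the convention $0\cdot\infty=0$.

\section{Quadratic transportation problem}\label{sec: qot}

\subsection{The problem and the assumptions}
A \emph{cost} is a symmetric Borel function $c:Z\times Z\to(-\infty,\infty]$ that is bounded below. Symmetry is no restriction, because symmetrizing $c$ does not change the cost of any plan. For measures $\gamma,\gamma'$ put
\[
c_\gamma(z)=\int c(z,\zbar)\,d\gamma(\zbar),\qquad B(\gamma,\gamma')=\int c_\gamma\,d\gamma',\qquad Q(\gamma)=B(\gamma,\gamma).
\]
We use the same notation for signed measures when the integrals converge absolutely. A measure $\gamma$ has \emph{finite cost} if $Q(\gamma)<\infty$, or equivalently $\iint|c|\,d\gamma\,d\gamma<\infty$. Every measure below a multiple of $\gamma$ then has finite cost too. The set of plans of finite cost is denoted by $\Pi_c$.

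\begin{Prbm}\label{prbm}
Determine $V=\inf_{\pi\in\Pi}Q(\pi)$, and find the plans in $\Pi_c$ that attain this value. We call them \emph{solutions}.
\end{Prbm}

\begin{Def}\label{def: psd}
A cost is \emph{positive semi-definite} (on $\Pi$) if
\[
2B(\pi,\sigma)\le Q(\pi)+Q(\sigma)\qquad\text{for all }\pi,\sigma\in\Pi.
\]
\end{Def}
This says that $Q$ is convex on $\Pi$, and it implies that $\Pi_c$ is convex. For bounded $c$ it reads $Q(\pi-\sigma)\ge0$, so it follows from the condition used in \cite{J}.

\begin{Def}
A subset of $Z$ is \emph{polar} if it lies in a Borel set that is null for every $\pi\in\Pi_c$. A property holds \emph{quasi-everywhere} (q.e.) if it holds outside a polar set.
\end{Def}
Countable unions of polar sets are polar. So are the \emph{marginally null} sets, namely the subsets of $(N_X\times Y)\cup(X\times N_Y)$ with $\mu(N_X)=\nu(N_Y)=0$. Our main assumption is
\begin{equation}\tag{H}\label{H}
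P\ll\pi_0\quad\text{for some }\pi_0\in\Pi_c.
\end{equation}
It holds if $Q(P)<\infty$, and in particular for every bounded cost.

\begin{Def}\label{def: squared}
A cost is \emph{squared} if $c(z,\zbar)=\int S(z,w)S(\zbar,w)\,d\omega(w)$, where $(W,\omega)$ is a $\sigma$-finite measure space, $S$ is jointly measurable, and one of the following holds.
\begin{itemize}
\item[(a)] $S(z,\cdot)\in L^2(\omega)$ for every $z\in Z$.
\item[(b)] $W$ is a Polish space with its Borel sets, and $S$ takes values in $[0,\infty]$.
\end{itemize}
\end{Def}
The costs in the duality theorem of \cite{J} are of type (a). Type (b) allows singular costs. The function $S^f$ is defined everywhere for all $f\in L^2(\omega)$ in case (a), and for all $f\ge0$ in case (b).

\subsection{Comparison with other duality results}

\subsubsection{Continuous quadratic problems}
Wang and Zhang \cite{WZ} study QOT on Polish spaces and observe that bounded continuous positive definite kernels give convex problems. Cabrera \cite{Cab} reduces a problem of interacting paths to a linear problem with an effective cost.

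The most general dual formula that we know of is due to Houry, Genans, Feydy and Vialard \cite[Theorems 2 and 3]{HGFV}. It treats a difference of two convex energies that are continuous on their domains, on compact spaces, and it allows regularization terms. Their explicit formula for quadratic energies uses continuous square roots. Remark \ref{rmk: dc} gives a Borel counterpart for the unregularized problem.

For a continuous positive semi-definite cost on compact spaces, a dual formula is easy to obtain. One takes a solution $\sigma$ and applies Kantorovich duality to $c_\sigma$. This gives the analogue of Dorn's dual of a convex quadratic program \cite{Dorn}. In our setting both steps break down: a solution need not exist, and the first variation of $Q$ gives information only about competitors of finite cost.

The next example shows that positive semi-definite costs need not be squared, even when they are continuous.

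\begin{Ex}
On Euclidean spaces let $c=|x-\xbar|^p|y-\ybar|^q$ with $0<p,q\le2$. Such costs are studied in \cite{WZ}. This cost is not squared, since a squared cost with $c(z,z)=0$ for all $z$ vanishes identically. It is the increasing limit, as $t\downarrow0$, of
\[
t^{-2}\big(1-e^{-t|x-\xbar|^p}\big)\big(1-e^{-t|y-\ybar|^q}\big).
\]
When this is integrated twice against $\pi-\sigma$, only the product of the two exponentials contributes. That product is a positive definite kernel, by Schoenberg's theorem. By monotone convergence, $c$ is positive semi-definite. Moreover, $Q(P)<\infty$ if $\mu$ and $\nu$ have finite moments of order $p$ and $q$ respectively.
\end{Ex}

\subsubsection{Classical problems with Borel costs}
If $W$ is a single point of mass one and $S\ge0$, then $\sqrt{Q(\pi)}=\int S\,d\pi$. In this case parts (1) and (2) of Theorem \ref{thm: squared} reduce to the duality theorems of \cite{BLS} and \cite{BS}. We borrow the definition of the relaxed value from \cite{BLS}. The classical duality gap \cite[Example 4.1]{BS} shows that \eqref{eqn: jeong} needs some assumption.

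\begin{Ex}\label{ex: gap}
Let $\mu=\nu$ be Lebesgue measure on $[0,1]$, and let $W$ be a point. Let $S$ equal $0$, $1$ and $\infty$ on $\{y<x\}$, $\{y=x\}$ and $\{y>x\}$ respectively. Only the diagonal plan has finite cost, so $V=1$. The shift $x\mapsto x-\delta$ moves mass $1-\delta$ at zero cost. Letting $\delta\to0$, we see that the right hand side of \eqref{eqn: jeong} is $0$.
\end{Ex}

The quadratic problem has a further feature: polar sets cannot be avoided, even when $Q(P)<\infty$.

\begin{Ex}\label{ex: polar}
Keep these marginals, and let $\omega$ be counting measure on $\{0,1,2,\dots\}$. Put $S(z,0)=1_{\{x\ne y\}}$ and $S(z,j)=1_{\{x=y\}}$ for $j\ge1$. A plan has cost $\infty$ if it charges the diagonal, and cost $1$ otherwise. Thus $V=Q(P)=1$.

For $\sigma\in\Pi_c$ we have $c_\sigma=0$ on the diagonal. Hence requiring $\phi\oplus\psi\le c_\sigma$ everywhere forces $J(\phi,\psi)\le0$. Similarly, if $\phi\oplus\psi\le S^f$ everywhere, then $J(\phi,\psi)\le\min\{f(0),\sum_{j\ge1}f(j)\}$. So no admissible triple in \eqref{eqn: jeong} reaches the value $1$.
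\end{Ex}

\section{Elementary properties}\label{sec: prop}

\subsection{Rerouting along random cycles}
Let $\sigma\in\Pi$ and let $\lambda$ be a measure on $Z$. A \emph{$(\sigma,\lambda)$-cycle} is a random vector $(x_1,y_1,\dots,x_k,y_k)$ such that, with $x_{k+1}=x_1$,
\[
\mathrm{law}(x_i,y_i)\ll\sigma,\qquad \mathrm{law}(x_{i+1},y_i)\ll\lambda\qquad(1\le i\le k).
\]

\begin{Lem}\label{lem: reroute}
For each $(\sigma,\lambda)$-cycle there is a random variable $\theta\in(0,1]$ with the following property. For every event $A$, the measures
\[
\alpha=\E\Big[\theta1_A\sum_i\delta_{(x_i,y_i)}\Big],\qquad\beta=\E\Big[\theta1_A\sum_i\delta_{(x_{i+1},y_i)}\Big]
\]
satisfy $\alpha\le\sigma$, $\beta\le\lambda$ and $\sigma-\alpha+\beta\in\Pi$.
\end{Lem}
\begin{proof}
Let $u_i$ and $v_i$ be finite densities of the laws above with respect to $\sigma$ and $\lambda$. Put
\[
\theta^{-1}=k\Big(1+\sum_iu_i(x_i,y_i)+\sum_iv_i(x_{i+1},y_i)\Big).
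\]
The $i$-th summand of $\alpha$ is at most $\frac{u_i}{k(1+u_i)}\sigma\le\sigma/k$. Hence $\alpha\le\sigma$, and likewise $\beta\le\lambda$. Finally, $\alpha$ and $\beta$ have the same marginals.
\end{proof}

\begin{Lem}\label{lem: complete}
Let $\sigma\in\Pi$, and let $\lambda,\gamma$ be measures with $P\ll\lambda$, $\gamma_X\ll\mu$ and $\gamma_Y\ll\nu$. Then there is $\pi\in\Pi$ with $\gamma\ll\pi\le\sigma+\lambda+\gamma$.
\end{Lem}
\begin{proof}
We may assume $\gamma\ne0$. Draw $(x_2,y_1)$ from $\gamma/\gamma(Z)$. Draw $x_1$ given $y_1$, and $y_2$ given $x_2$, from the conditional laws of $\sigma$. Draw $(x_3,y_3)$ from $\sigma$, independently of the rest. The laws of $(x_3,y_2)$ and $(x_1,y_3)$ are absolutely continuous with respect to $P$, so this is a $(\sigma,\lambda+\gamma)$-cycle. Apply Lemma \ref{lem: reroute} with the sure event, and take $\pi=\sigma-\alpha+\beta$. Since $\theta>0$, we have $\gamma\ll\beta\le\pi$.
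\end{proof}

\subsection{Monotonicity and potentials}
The next proposition adapts the chain construction of Rockafellar and R\"uschendorf. Its conclusion resembles the sandwich theorem \cite[Proposition 3.6]{BS}. That theorem needs a cyclical inequality for all tuples of points, which is not available here. We therefore use random chains, and replace the infimum over chains by an essential infimum.

\begin{Prop}\label{prop: potentials}
Suppose that $c\ge0$, that $\Pi_c$ is convex, and that \eqref{H} holds. Let $\epsilon\ge0$ and $\sigma\in\Pi_c$ satisfy
\begin{equation}\label{eqn: ekeland}
Q(\pi)\ge Q(\sigma)-2\epsilon\|\pi-\sigma\|_{TV}\qquad\text{for all }\pi\in\Pi.
\end{equation}
Then there are real-valued potentials such that
\begin{equation}\label{eqn: sandwich}
\phi\oplus\psi\le c_\sigma\quad\text{q.e.},\qquad\phi\oplus\psi\ge c_\sigma-2\epsilon\quad\sigma\text{-a.e.}
\end{equation}
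Moreover, $\phi\le3\int c_\sigma(\cdot,y)\,d\nu(y)$ and $\psi\le3\int c_\sigma(x,\cdot)\,d\mu(x)+2\epsilon$ almost everywhere.
\end{Prop}
\begin{proof}
Since $\Pi_c$ is convex, $c_\sigma\in L^1(\pi)$ for all $\pi\in\Pi_c$. Let $h$ be $c_\sigma$, redefined to be $0$ on the polar set $\{c_\sigma=\infty\}$. Put $\kappa_\pm=\epsilon\pm h$.

\emph{Step 1: cycles.} We claim that every $(\sigma,\lambda)$-cycle with $\lambda\in\Pi_c$ satisfies
\begin{equation}\label{eqn: cycle}
L:=\sum_i\kappa_-(x_i,y_i)+\sum_i\kappa_+(x_{i+1},y_i)\ge0\quad\text{a.s.}
\end{equation}
For $\pi\in\Pi_c$, apply \eqref{eqn: ekeland} to $\sigma+t(\pi-\sigma)$ and let $t\downarrow0$. This gives
\[
\int h\,d(\pi-\sigma)+\epsilon\|\pi-\sigma\|_{TV}\ge0 .
\]
Take $\pi=\sigma-\alpha+\beta$ from Lemma \ref{lem: reroute}, with $A=\{L<0\}$. It has finite cost because $\pi\le\sigma+\lambda$. Since $\|\pi-\sigma\|_{TV}\le\alpha(Z)+\beta(Z)$, we obtain
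\[
0\le\int\kappa_-\,d\alpha+\int\kappa_+\,d\beta=\E[\theta1_AL].
\]
As $\theta>0$, the event $A$ is null. This proves \eqref{eqn: cycle}.

\emph{Step 2: chains.} Define finite Borel functions
\begin{align*}
r(x)&=\min\{t\ge0:\nu\{y:h(x,y)>t\}\le1/3\},\\
r'(y)&=\min\{t\ge0:\mu\{x:h(x,y)>t\}\le1/3\}.
\end{align*}
A \emph{chain} is a random sequence $(x_1,y_1,x_2,\dots)$ with a fixed finite number of terms, ending at some $x_k$ or $y_k$, with the following properties:
\begin{itemize}
\item $\mathrm{law}(x_1)\ll\mu$;
\item $\mathrm{law}(x_i,y_i)\ll\sigma$ whenever this pair occurs;
\item $\mathrm{law}(x_{i+1},y_i)\ll\pi_i$ for some $\pi_i\in\Pi_c$ whenever this pair occurs.
\end{itemize}
Its \emph{length} is the random variable
\[
\ell=r(x_1)+\sum\kappa_-(x_i,y_i)+\sum\kappa_+(x_{i+1},y_i),
\]
where the sums run over the pairs that occur.

Consider the Borel functions $a:X\to[-\infty,\infty]$ such that $a(x_k)\le\ell$ a.s.\ for every chain ending in $X$. The endpoint has a law absolutely continuous with respect to $\mu$, so this condition depends only on the $\mu$-class of $a$. The family is non-empty and closed under countable suprema. Hence it has a greatest element modulo $\mu$, found by maximizing $\int\arctan a\,d\mu$. From now on $a$ denotes this element. Define $b$ on $Y$ in the same way, using the chains ending in $Y$.

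\emph{Step 3: bounds.} The one-term chain with $x_1\sim\mu$ shows that $a\le r$ a.e. We claim that $b\ge-r'-3\epsilon$ a.e.

Take a chain ending at $y_k$, and append an independent pair $(x_{k+1},y_{k+1})\sim\sigma$. The laws of $(x_{k+1},y_k)$ and $(x_1,y_{k+1})$ are absolutely continuous with respect to $P$, and hence with respect to the plan $\pi_0$ in \eqref{H}. So we have a $(\sigma,\lambda)$-cycle, where $\lambda\in\Pi_c$ is the average of $\pi_0,\dots,\pi_{k-1}$. By \eqref{eqn: cycle} and $h\ge0$,
\[
0\le\ell-r(x_1)+h(x_{k+1},y_k)+h(x_1,y_{k+1})+3\epsilon\quad\text{a.s.}
\]
Given the chain, the inequalities $h(x_{k+1},y_k)\le r'(y_k)$ and $h(x_1,y_{k+1})\le r(x_1)$ hold together with probability at least $1/3$. Therefore $\ell\ge-r'(y_k)-3\epsilon$ a.s., and the claim follows from the maximality of $b$.

\emph{Step 4: the two inequalities.} We show that
\begin{align}
b(y)&\le a(x)+\kappa_-(x,y)\quad\sigma\text{-a.e.},\label{eqn: ab1}\\
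a(x)&\le b(y)+\kappa_+(x,y)\quad\pi\text{-a.e., for every }\pi\in\Pi_c.\label{eqn: ab2}
\end{align}
Let $\sigma_x$ be the conditional law of $y$ given $x$ under $\sigma$. Let $\tilde a(x)$ be the $\sigma_x$-essential supremum of $b-\kappa_-(x,\cdot)$; this is a Borel function of $x$. Take any chain ending at $x_k$, of length $\ell$, and extend it by drawing $y_k$ from $\sigma_{x_k}$. The result is a chain, so $b(y_k)\le\ell+\kappa_-(x_k,y_k)$ a.s. By Fubini's theorem, $\tilde a(x_k)\le\ell$ a.s. The maximality of $a$ gives $\tilde a\le a$ a.e., which is \eqref{eqn: ab1}.

For \eqref{eqn: ab2}, let $\pi_y$ be the conditional law of $x$ given $y$ under $\pi$. Let $\tilde b(y)$ be the $\pi_y$-essential supremum of $a-\kappa_+(\cdot,y)$. Extending the chains ending at $y_k$ by $x_{k+1}\sim\pi_{y_k}$, we find in the same way that $\tilde b\le b$ a.e.

By Step 3 and \eqref{eqn: ab1}, both $a$ and $b$ are finite a.e. Make them finite everywhere by a change on null sets, and put $\phi=a$ and $\psi=-b-\epsilon$. Then \eqref{eqn: ab1} and \eqref{eqn: ab2} give \eqref{eqn: sandwich}. The upper bounds follow from $\phi\le r$, $\psi\le r'+2\epsilon$ and Markov's inequality.
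\end{proof}

\begin{Cor}\label{cor: bounded}
Suppose that $\Pi_c$ is convex and \eqref{H} holds. For every $\epsilon>0$ there are $\sigma\in\Pi_c$ and bounded potentials such that
\[
Q(\sigma)\le V+\epsilon,\qquad\phi\oplus\psi\le c_\sigma\ \text{q.e.},\qquad Q(\sigma)-3\epsilon\le J(\phi,\psi)\le Q(\sigma).
\]
\end{Cor}
\begin{proof}
Adding a constant to $c$ and to $\phi$, we may assume $c\ge0$. The set $\Pi$ is complete in total variation. The function $Q$ is lower semi-continuous for this metric, because it is the supremum of the continuous functions $\iint\min(c,n)\,d\pi\,d\pi$. Ekeland's principle (Lemma \ref{lem: ekeland}) gives $\sigma$ satisfying $Q(\sigma)\le V+\epsilon$ and \eqref{eqn: ekeland}.

Take $\phi,\psi$ from Proposition \ref{prop: potentials}, and let $\phi_n,\psi_n$ be their truncations to $[-n,n]$; compare \cite[Lemma 1.1]{BS}. Truncation is odd, non-decreasing and $1$-Lipschitz, so $\phi_n\oplus\psi_n$ lies between $0$ and $\phi\oplus\psi$. Hence $\phi_n\oplus\psi_n\le c_\sigma$ q.e., and in particular $J(\phi_n,\psi_n)\le Q(\sigma)$. By dominated convergence,
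\begin{equation}\label{eqn: trunc}
J(\phi_n,\psi_n)\to\int\phi\oplus\psi\,d\sigma\ge Q(\sigma)-2\epsilon .
\end{equation}
It remains to take $n$ large.
\end{proof}

\subsection{Square roots}
We first construct a substitute for $f\mapsto S^f$ when no square root is given. Suppose that $c$ is positive semi-definite and $Q(P)<\infty$. Let $\Sigma_c$ be the set of signed measures $\rho$ with zero marginals such that $|\rho|\le C\pi$ for some $C>0$ and $\pi\in\Pi_c$. Since $\Pi_c$ is convex, $\Sigma_c$ is a vector space on which $B$ is a symmetric bilinear form. For such $\rho$ we have $\pi+\rho/C\in\Pi_c$, so Definition \ref{def: psd} gives $Q(\rho)\ge0$.

Let $H$ be the Hilbert space obtained from $(\Sigma_c,B)$ by dividing out the null vectors and completing. For $\pi\in\Pi_c$,
\begin{equation}\label{eqn: expand}
Q(\pi)=\|\pi-P\|_H^2+2\int c_P\,d\pi-Q(P).
\end{equation}
For $\rho\in\Sigma_c$, the function $c_\rho$ is defined q.e.\ and is integrable for every plan in $\Pi_c$. We center it in both variables:
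\begin{equation}\label{eqn: R}
R^\rho(x,y)=c_\rho(x,y)-\int c_\rho(x,\cdot)\,d\nu-\int c_\rho(\cdot,y)\,d\mu+\int c_\rho\,dP .
\end{equation}

\begin{Prop}\label{prop: root}
The map $\rho\mapsto R^\rho$ induces a linear map $f\mapsto R^f$ from $H$ to the real Borel functions on $Z$, taken modulo polar sets, with the following property. For each $\pi\in\Pi_c$ there is $C_\pi<\infty$ such that
\begin{equation}\label{eqn: root}
\int|R^f|\,d\pi\le C_\pi\|f\|_H,\qquad\int R^f\,d\pi=\langle f,\pi-P\rangle_H\qquad(f\in H).
\end{equation}
\end{Prop}
\begin{proof}
For a signed measure $\gamma$ with $|\gamma|\le\pi$, put
\[
\gamma^\circ=\gamma-\gamma_X\otimes\nu-\mu\otimes\gamma_Y+\gamma(Z)P .
\]
This has zero marginals, and $|\gamma^\circ|\le\pi+3P$. Thus $\gamma^\circ\in\Sigma_c$ and
\[
\|\gamma^\circ\|_H^2\le C_\pi^2:=\iint|c|\,d(\pi+3P)\,d(\pi+3P)<\infty .
\]
By Fubini's theorem, $\int R^\rho\,d\gamma=\int c_\rho\,d\gamma^\circ=\langle\rho,\gamma^\circ\rangle_H$. The choices $\gamma=\mathrm{sign}(R^\rho)\pi$ and $\gamma=\pi$ give \eqref{eqn: root} for $f=\rho\in\Sigma_c$.

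Given $f\in H$, choose $\rho_n\in\Sigma_c$ with $\sum\|\rho_n-f\|_H<\infty$. Then $\sum|R^{\rho_{n+1}}-R^{\rho_n}|$ is integrable for every $\pi\in\Pi_c$. So $R^{\rho_n}$ converges q.e., and in each $L^1(\pi)$, to a single Borel function $R^f$. By the first estimate in \eqref{eqn: root}, another sequence gives the same limit q.e. Linearity and \eqref{eqn: root} pass to the limit.
\end{proof}

We now turn to squared costs. Norms and inner products without a subscript are those of $L^2(\omega)$.

\begin{Lem}\label{lem: squared}
Let $c$ be squared and let $\gamma$ have finite cost. There are $S_\gamma\in L^2(\omega)$ and $C_\gamma<\infty$ such that, for all $f\in L^2(\omega)$,
\[
\int|S^f|\,d\gamma\le C_\gamma\|f\|,\qquad\int S^f\,d\gamma=\langle f,S_\gamma\rangle,\qquad S^{S_\gamma}=c_\gamma .
\]
In case (b), $S_\gamma\ge0$. Consequently $B(\gamma,\gamma')=\langle S_\gamma,S_{\gamma'}\rangle$ for measures of finite cost. These measures form a convex cone, and $c$ is positive semi-definite.
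\end{Lem}
\begin{proof}
In case (b), take $S_\gamma=\int S(z,\cdot)\,d\gamma(z)$ and use Tonelli's theorem.

In case (a), let $u=\mathrm{sign}(S^f)1_{A_n}$, where $A_n=\{z:c(z,z)\le n\}$. By Fubini's theorem and the Cauchy--Schwarz inequality,
\[
\int_{A_n}|S^f|\,d\gamma\le\|f\|\,\Big\|\int u(z)S(z,\cdot)\,d\gamma(z)\Big\|\le\|f\|\Big(\iint|c|\,d\gamma\,d\gamma\Big)^{1/2}.
\]
Letting $n\to\infty$ gives the first assertion. The Riesz representation theorem then defines $S_\gamma$. The choice $f=S(z,\cdot)$ gives $c_\gamma(z)=S^{S_\gamma}(z)$.
\end{proof}

For a squared cost, let $\K$ be the convex cone of measures $\gamma$ of finite cost with $\gamma_X\ll\mu$ and $\gamma_Y\ll\nu$.

\begin{Lem}\label{lem: polar}
Let $c$ be squared, and let $N\subset Z$ be a Borel set that is null for every $\gamma\in\K$. Then there is a non-negative $g\in L^2(\omega)$ such that $N\setminus\{S^g=\infty\}$ is marginally null. In case (a) one can take $g=0$.
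\end{Lem}
The case $S=0$ is a theorem of Kellerer \cite{Kel}. The proof is given in Appendix \ref{app: polar}.

\section{Duality for the positive semi-definite costs}\label{sec: dual}
We begin with the compactness argument that produces optimal potentials. Koml\'os' theorem is used for a related purpose in \cite{BS}.

\begin{Lem}\label{lem: compact}
Let $Q(P)<\infty$. Let $h,h_n$ be Borel functions such that, for every $\pi\in\Pi_c$, they are $\pi$-integrable and $\sum_n\int|h_n-h|\,d\pi<\infty$. Let $\phi_n,\psi_n$ be integrable, with $\phi_n\oplus\psi_n\le h_n$ q.e.\ and $J(\phi_n,\psi_n)\to j\in\R$. Then there are integrable $\phi,\psi$ with $\phi\oplus\psi\le h$ q.e.\ and $J(\phi,\psi)\ge j$.
\end{Lem}
\begin{proof}
We have $h_n\to h$ q.e. Also, $h_n\le g$ holds $P$-a.e., where $g=|h|+\sum|h_n-h|\in L^1(P)$. Adding opposite constants to $\phi_n$ and $\psi_n$, we may assume $\int\phi_n\,d\mu=\int\psi_n\,d\nu$. Both integrals then tend to $j/2$.

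The constraint holds $P$-a.e. Integrating it in one variable gives, almost everywhere,
\[
\phi_n\le\int g(\cdot,y)\,d\nu(y)+C,\qquad\psi_n\le\int g(x,\cdot)\,d\mu(x)+C,
\]
with $C$ independent of $n$. Hence both sequences are bounded in $L^1$. Apply Lemma \ref{lem: komlos} on the disjoint union of $X$ and $Y$. The Ces\`aro means of a common subsequence converge a.e.\ to integrable functions $\phi$ and $\psi$. The corresponding means of $h_n$ tend to $h$ q.e., so $\phi\oplus\psi\le h$ q.e. Fatou's lemma, with the upper bounds just found, gives $J(\phi,\psi)\ge j$.
\end{proof}

\begin{Thm}\label{thm: main}
Let $c$ be a positive semi-definite cost satisfying \eqref{H}.
\begin{enumerate}
\item We have
\begin{equation}\label{eqn: dual1}
V=\sup\big\{2J(\phi,\psi)-Q(\sigma):\ \sigma\in\Pi_c,\ \phi\oplus\psi\le c_\sigma\text{ q.e.}\big\},
\end{equation}
where $\phi$ and $\psi$ range over bounded potentials.
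\item A plan $\sigma\in\Pi_c$ solves Problem \ref{prbm} if and only if there are real-valued potentials with $\phi\oplus\psi\le c_\sigma$ q.e.\ and $\phi\oplus\psi=c_\sigma$ $\sigma$-a.e.
\item If $Q(P)<\infty$, then, whether or not Problem \ref{prbm} has a solution,
\begin{equation}\label{eqn: dual2}
V=\max\big\{2J(\phi,\psi)-\|f\|_H^2-Q(P):\ \phi\oplus\psi\le c_P+R^f\text{ q.e.}\big\},
\end{equation}
where $f\in H$ and $\phi,\psi$ are integrable. The optimal $f$ is unique.
\item If every plan has finite cost, then all these constraints can be made to hold everywhere by setting the potentials equal to $-\infty$ on null sets.
\end{enumerate}
\end{Thm}
\begin{proof}
(1) For an admissible triple and $\pi\in\Pi_c$,
\begin{equation}\label{eqn: weak}
2J(\phi,\psi)-Q(\sigma)\le2B(\sigma,\pi)-Q(\sigma)=Q(\pi)-Q(\pi-\sigma).
\end{equation}
Since $Q(\pi-\sigma)\ge0$, the supremum is at most $V$. The triple in Corollary \ref{cor: bounded} has value at least $Q(\sigma)-6\epsilon\ge V-6\epsilon$.

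(2) We may assume $c\ge0$. A solution satisfies \eqref{eqn: ekeland} with $\epsilon=0$, so Proposition \ref{prop: potentials} provides the potentials. Conversely, suppose that such potentials are given. As in \eqref{eqn: trunc}, their truncations are admissible in \eqref{eqn: dual1}, with values tending to $Q(\sigma)$. Hence $Q(\sigma)\le V$.

(3) For an admissible triple and $\pi\in\Pi_c$, \eqref{eqn: root} gives $J(\phi,\psi)\le\int c_P\,d\pi+\langle f,\pi-P\rangle_H$. Together with \eqref{eqn: expand}, this yields
\begin{equation}\label{eqn: weak2}
2J(\phi,\psi)-\|f\|_H^2-Q(P)\le Q(\pi)-\|f-(\pi-P)\|_H^2 .
\end{equation}
So no admissible value exceeds $V$.

Take $(\sigma_n,\phi_n,\psi_n)$ from Corollary \ref{cor: bounded} with $\epsilon_n=4^{-n}$. Then
\begin{equation}\label{eqn: cauchy}
Q(\sigma_n-\sigma_m)=2Q(\sigma_n)+2Q(\sigma_m)-4Q\Big(\frac{\sigma_n+\sigma_m}2\Big)\le2(\epsilon_n+\epsilon_m).
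\end{equation}
Thus $f_n=\sigma_n-P$ converges to some $f\in H$, and $\sum\|f_n-f\|_H<\infty$. Put $h_n=c_P+R^{f_n}$ and $h=c_P+R^f$. By \eqref{eqn: root}, these functions satisfy the assumptions of Lemma \ref{lem: compact}.

By \eqref{eqn: R}, $h_n=c_{\sigma_n}+u_n\oplus v_n$ q.e.\ for some integrable $u_n,v_n$. Hence $\phi_n'=\phi_n+u_n$ and $\psi_n'=\psi_n+v_n$ satisfy $\phi_n'\oplus\psi_n'\le h_n$ q.e., and $J(\phi_n',\psi_n')$ differs from $\int h_n\,d\sigma_n$ by at most $3\epsilon_n$. By \eqref{eqn: root} and \eqref{eqn: expand},
\[
2\int h_n\,d\sigma_n=Q(\sigma_n)+Q(P)+\|f_n\|_H^2\longrightarrow V+Q(P)+\|f\|_H^2 .
\]
Lemma \ref{lem: compact} now gives an admissible triple $(f,\phi,\psi)$ of value at least $V$. By \eqref{eqn: weak2} with $\pi=\sigma_n$, every optimal $f$ is the limit of $f_n$, so it is unique.

(4) A Borel polar set is now null for all plans. By Lemma \ref{lem: complete} with $\sigma=\lambda=P$, it is null for all measures with absolutely continuous marginals. By Lemma \ref{lem: polar} for the zero cost, it is marginally null.
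\end{proof}

Part (2) is the analogue, for prescribed marginals, of Frostman's characterization of equilibrium measures \cite{Lan}. Example \ref{ex: polar} shows that part (4) fails if one only assumes $Q(P)<\infty$.

We next compute how far \eqref{eqn: dual1} can fail without positive semi-definiteness. For a bounded cost $c$, let $V(c)$ and $D(c)$ be the left and right hand sides of \eqref{eqn: dual1}. For a bounded Borel function $h$ on $Z$, put $c^h(z,\zbar)=c(z,\zbar)+h(z)+h(\zbar)$.

\begin{Thm}\label{thm: converse}
For every bounded cost, $D(c)\ge V(c)$, and
\[
\sup_h\big(D(c^h)-V(c^h)\big)=\sup_{\pi,\sigma\in\Pi}\big(-Q(\pi-\sigma)\big).
\]
In particular, \eqref{eqn: dual1} holds for all the costs $c^h$ if and only if $c$ is positive semi-definite.
\end{Thm}
\begin{proof}
Since $\Pi_c=\Pi$, Corollary \ref{cor: bounded} applies and gives $D(c)\ge V(c)$. The quantity $Q(\pi-\sigma)$ is the same for $c$ and $c^h$. So \eqref{eqn: weak}, applied to $c^h$, gives the inequality $\le$ in the displayed formula.

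For the reverse inequality, fix $\pi,\sigma\in\Pi$ and let $h=\frac12Q(\sigma)-c_\sigma$. Then $(c^h)_\sigma=0$, and the triple $(\sigma,0,0)$ shows that $D(c^h)\ge0$. The $c^h$-cost of $\pi$ is $Q(\pi-\sigma)$, so $V(c^h)\le Q(\pi-\sigma)$.
\end{proof}

\begin{Rmk}\label{rmk: dc}
A concave part can be handled by an outer infimum, as in \cite{ZGMS,HGFV}. Let $c=c'-c''$, where both costs are positive semi-definite, $c'$ satisfies \eqref{H}, and $c''$ is bounded. Then $-Q''(\pi)=\min_{\tau\in\Pi}(Q''(\tau)-2B''(\tau,\pi))$. Applying \eqref{eqn: dual1} to the cost $c'(z,\zbar)-c''_\tau(z)-c''_\tau(\zbar)$ gives
\[
V=\inf_{\tau\in\Pi}\sup\big\{2J(\phi,\psi)-Q'(\sigma)+Q''(\tau):\ \sigma\in\Pi_c,\ \phi\oplus\psi\le c'_\sigma-c''_\tau\text{ q.e.}\big\}.
\]
\end{Rmk}

\section{Duality for the squared costs}\label{sec: sq}

\subsection{Measurable square roots}
For squared costs we can keep the dual problem \eqref{eqn: jeong}, with its constraint at every point. Let
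\[
D_S=\sup\big\{J(\phi,\psi):\ \|f\|\le1,\ \phi\oplus\psi\le S^f\text{ everywhere}\big\},
\]
where $\phi,\psi$ are integrable, and $f\ge0$ in case (b). A \emph{subplan} is a measure $\gamma$ with $\gamma_X\le\mu$ and $\gamma_Y\le\nu$. Following \cite{BLS}, we define
\[
\Vrel=\lim_{\delta\downarrow0}\ \inf\{Q(\gamma):\gamma\text{ is a subplan},\ \gamma(Z)\ge1-\delta\}\le V .
\]

\begin{Thm}\label{thm: squared}
Let $c$ be squared in the sense of Definition \ref{def: squared}.
\begin{enumerate}
\item $D_S=\sqrt{\Vrel}$. Thus \eqref{eqn: jeong} holds if and only if $\Vrel=V$.
\item Formula \eqref{eqn: jeong} holds in each of the following cases.
\begin{itemize}
\item[(i)] $c$ is lower semi-continuous.
\item[(ii)] $V<\infty$, and $P\ll\lambda$ for some measure $\lambda$ of finite cost.
\item[(iii)] $V<\infty$, and $c(z,z)<\infty$ for $P$-a.e.\ $z$.
\end{itemize}
\item If $Q(P)<\infty$, there are $f$ with $\|f\|\le1$ and integrable $\phi,\psi$ such that $\phi\oplus\psi\le S^f$ q.e.\ and $J(\phi,\psi)=\sqrt V$. In case (a) the constraint can be made to hold everywhere, so the supremum in \eqref{eqn: jeong} is attained.
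\end{enumerate}
\end{Thm}
\begin{proof}
(1) For an admissible triple and a subplan $\gamma$ of finite cost,
\[
\int\phi\,d\gamma_X+\int\psi\,d\gamma_Y\le\langle f,S_\gamma\rangle\le\sqrt{Q(\gamma)} .
\]
The left hand side tends to $J(\phi,\psi)$ as $\gamma(Z)\to1$, because $\phi$ and $\psi$ are integrable. Hence $D_S\le\sqrt{\Vrel}$.

For the converse we perturb the marginals, as in \cite{BLS}. For $M\ge1$, define on $L^2(\omega)\times L^1(\mu)\times L^1(\nu)$
\[
\Theta_M(k,u,v)=\inf_{\gamma\in\K}\big(\|S_\gamma+k\|+M\|\gamma_X-u\mu\|_{TV}+M\|\gamma_Y-v\nu\|_{TV}\big).
\]
This functional is sublinear, and $0\le\Theta_M\le\|k\|+M\|u\|_{L^1}+M\|v\|_{L^1}$. By the Hahn--Banach theorem it has a linear minorant that agrees with it at $(0,1,1)$. This minorant has the form
\[
\langle f,k\rangle+\int\phi u\,d\mu+\int\psi v\,d\nu,\qquad\|f\|\le1,\quad|\phi|,|\psi|\le M .
\]
In particular, $J(\phi,\psi)=\Theta_M(0,1,1)$.

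For $\gamma\in\K$, the functional $\Theta_M$ vanishes at $(-S_\gamma,d\gamma_X/d\mu,d\gamma_Y/d\nu)$. Therefore
\[
\int\phi\oplus\psi\,d\gamma\le\langle f,S_\gamma\rangle=\int S^f\,d\gamma .
\]
In case (b) we replace $f$ by its positive part, which preserves this inequality. Since $\K$ is closed under restriction, the set $N=\{\phi\oplus\psi>S^f\}$ is null for every $\gamma\in\K$.

Take $g$ from Lemma \ref{lem: polar}. After setting $\phi$ and $\psi$ equal to $-\infty$ on null sets, we have $\phi\oplus\psi\le S^{f+tg}$ everywhere, for each $t>0$. Dividing this triple by $1+t\|g\|$ and letting $t\downarrow0$ gives $D_S\ge\Theta_M(0,1,1)$.

We may assume $D_S<\infty$. Then there are $\gamma_M\in\K$ with $\sqrt{Q(\gamma_M)}\le D_S+1/M$ whose marginal densities $u_M,v_M$ tend to $1$ in $L^1$ as $M\to\infty$. The measure
\[
\gamma_M'=\frac{\gamma_M}{\max\{1,u_M(x),v_M(y)\}}
\]
is a subplan, and
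\[
(\gamma_M-\gamma_M')(Z)\le\int(u_M-1)_+\,d\mu+\int(v_M-1)_+\,d\nu\to0 .
\]
So the masses of $\gamma_M$ and $\gamma_M'$ both tend to $1$. If $c\ge-C$, then $Q(\gamma)+C\gamma(Z)^2$ is monotone in $\gamma$. It follows that $\Vrel\le\limsup Q(\gamma_M')\le D_S^2$.

(2) In case (i), the subplans form a tight family, and every weak limit of subplans with masses tending to $1$ is a plan. Since $Q$ is weakly lower semi-continuous, $\Vrel\ge V$.

In case (ii), apply Lemma \ref{lem: complete} with some $\sigma\in\Pi_c$. Sums of measures of finite cost have finite cost, so each $\gamma\in\K$ is absolutely continuous with respect to a plan in $\Pi_c$. Thus polar sets are null for all of $\K$. Taking for $\gamma$ the minimum of $P$ and $\lambda$, which is equivalent to $P$, we also obtain \eqref{H}. Now let $(\sigma,\phi,\psi)$ be any admissible triple in \eqref{eqn: dual1}, and let $\gamma$ be a subplan of finite cost. Since $\|S_\gamma-S_\sigma\|^2\ge0$,
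\[
Q(\gamma)\ge2B(\sigma,\gamma)-Q(\sigma)\ge2\int\phi\oplus\psi\,d\gamma-Q(\sigma).
\]
Letting $\gamma(Z)\to1$ and using \eqref{eqn: dual1}, we get $\Vrel\ge V$.

Case (iii) follows from (ii) with $\lambda=(1+\sqrt{c(z,z)})^{-1}P$, because $|c(z,\zbar)|^2\le c(z,z)c(\zbar,\zbar)$.

(3) If $V=0$, take the zero triple. Otherwise, take $(\sigma_n,\phi_n,\psi_n)$ from Corollary \ref{cor: bounded} with $\epsilon_n=4^{-n}$. By \eqref{eqn: cauchy}, $S_{\sigma_n}$ converges to some $F\in L^2(\omega)$ with $\sum\|S_{\sigma_n}-F\|<\infty$. We have $\|F\|^2=V$, and $F\ge0$ in case (b).

By Lemma \ref{lem: squared}, we may apply Lemma \ref{lem: compact} with $h_n=c_{\sigma_n}$, $h=S^F$ and $j=V$. It gives $\phi\oplus\psi\le S^F$ q.e.\ and $J(\phi,\psi)\ge V$. Also $J(\phi,\psi)\le\langle F,S_{\sigma_n}\rangle\to V$. Dividing $(F,\phi,\psi)$ by $\sqrt V$ gives the required triple. As shown in (2), polar sets are null for $\K$. In case (a) they are therefore marginally null, by Lemma \ref{lem: polar}.
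\end{proof}

\subsection{Coulomb and Riesz costs}
Let $X=\R^{d_1}$, $Y=\R^{d_2}$, $d=d_1+d_2$, and
\[
c(z,\zbar)=|z-\zbar|^{-s},\qquad0<s<d .
\]
By the Riesz composition formula \cite{Lan}, this cost is squared of type (b). Here $\omega$ is Lebesgue measure on $\R^d$, and $S$ is a constant multiple of $|z-w|^{-(d+s)/2}$. Since $c$ is lower semi-continuous, \eqref{eqn: jeong} holds for all marginals. In contrast with Example \ref{ex: polar}, the supremum is attained when the marginals have bounded densities.

\begin{Thm}\label{thm: riesz}
Let $\mu$ and $\nu$ have bounded Lebesgue densities.
\begin{enumerate}
\item There are a solution $\pi$ and bounded potentials such that $\phi\oplus\psi\le c_\pi$ everywhere, with equality $\pi$-a.e. The triple $(S_\pi,\phi,\psi)/\sqrt V$ attains the supremum in \eqref{eqn: jeong}.
\item Suppose in addition that $s\ge d-2$, and that the density $\varrho$ of $\mu$ is positive and continuous. Suppose that, for some $p\ge2$ with $d_1<p<\infty$,
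\[
\|\varrho(\cdot-e)/\varrho-1\|_{L^p(\mu)}\le L|e|\qquad(|e|\le1).
\]
Then $\phi$ can be chosen locally H\"older continuous with exponent $1-d_1/p$. If $\nu$ satisfies the corresponding assumptions, the same holds simultaneously for $\psi$.
\end{enumerate}
\end{Thm}
Part (2) includes the Coulomb cost $s=d-2$ for $d\ge3$. Non-degenerate Gaussian measures satisfy its assumptions for every such $p$. The proof is given in Appendix \ref{app: riesz}.

\begin{thebibliography}{99}
\bibitem{ADS} L. Ambrosio, S. Di Marino, G. Savar\'e, On the duality between $p$-modulus and probability measures, \emph{J. Eur. Math. Soc.} 17 (2015), 1817--1853.
\bibitem{BLS} M. Beiglb\"ock, C. L\'eonard, W. Schachermayer, A general duality theorem for the Monge--Kantorovich transport problem, \emph{Studia Math.} 209 (2012), 151--167.
\bibitem{BS} M. Beiglb\"ock, W. Schachermayer, Duality for Borel measurable cost functions, \emph{Trans. Amer. Math. Soc.} 363 (2011), 4203--4224.
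\bibitem{Cab} R. Cabrera, An optimal transportation principle for interacting paths and congestion, arXiv:2109.01946.
\bibitem{Dorn} W. S. Dorn, Duality in quadratic programming, \emph{Quart. Appl. Math.} 18 (1960), 155--162.
\bibitem{Eke} I. Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974), 324--353.
\bibitem{FOT} M. Fukushima, Y. Oshima, M. Takeda, \emph{Dirichlet Forms and Symmetric Markov Processes}, 2nd ed., de Gruyter, 2011.
\bibitem{HFV} G. Houry, J. Feydy, F.-X. Vialard, Gromov--Wasserstein at scale, beyond squared norms, arXiv:2602.06658.
\bibitem{HGFV} G. Houry, F. Genans, J. Feydy, F.-X. Vialard, A unified dual method for matching problems, arXiv:2609.39339.
\bibitem{J} S. Jeong, Quadratic optimal transportation problem with a positive semi definite structure on the cost function, arXiv:2408.05161.
\bibitem{Kel} H. G. Kellerer, Duality theorems for marginal problems, \emph{Z. Wahrsch. Verw. Gebiete} 67 (1984), 399--432.
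\bibitem{Kom} J. Koml\'os, A generalization of a problem of Steinhaus, \emph{Acta Math. Acad. Sci. Hungar.} 18 (1967), 217--229.
\bibitem{Lan} N. S. Landkof, \emph{Foundations of Modern Potential Theory}, Springer, 1972.
\bibitem{RMPG} G. Rioux, J. Marks, R. Passeggeri, Z. Goldfeld, Discrete Gromov--Wasserstein duality: algorithms and isomorphism testing, arXiv:2609.03094.
\bibitem{WZ} R. Wang, Z. Zhang, Quadratic-form optimal transport, arXiv:2501.04658.
\bibitem{ZGMS} Z. Zhang, Z. Goldfeld, Y. Mroueh, B. K. Sriperumbudur, Gromov--Wasserstein distances: entropic regularization, duality, and sample complexity, arXiv:2212.12848.
\end{thebibliography}

\begin{appendices}

\section{Classical results}

\begin{Lem}[Ekeland \cite{Eke}]\label{lem: ekeland}
Let $F$ be a function on a complete metric space that is lower semi-continuous, bounded below and not identically $+\infty$. For all $\epsilon,\eta>0$ there is a point $\sigma$ such that $F(\sigma)\le\inf F+\epsilon$ and $F\ge F(\sigma)-\eta\,\mathrm{dist}(\cdot,\sigma)$.
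\end{Lem}

\begin{Lem}[Koml\'os \cite{Kom}]\label{lem: komlos}
On a finite measure space, every bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function.
\end{Lem}

\begin{Lem}[{\cite[Theorem 5.1 and Proposition 3.2(ii)]{ADS}}]\label{lem: ads}
Let $\mathfrak m$ be a finite measure on a Polish space $\Omega$. Let $\Gamma$ be a set of finite non-zero measures on $\Omega$ that is Borel for the weak topology. Then one of the following holds, according to whether the $2$-modulus of $\Gamma$ is positive or zero.
\begin{itemize}
\item[(i)] There is a probability measure $\eta$ on $\Gamma$ whose barycenter $\int m\,d\eta(m)$ has a density in $L^2(\mathfrak m)$.
\item[(ii)] There is a Borel function $G:\Omega\to[0,\infty]$ with $\int G^2\,d\mathfrak m<\infty$ and $\int G\,dm=\infty$ for all $m\in\Gamma$.
\end{itemize}
\end{Lem}

The last result concerns $c=|z-\zbar|^{-s}$ on $\R^d$, where $0<s<d$ and $\alpha=(d-s)/2\le1$. Quasi-continuity refers to the Riesz capacity, and $\dot H^\alpha$ is the homogeneous Sobolev space.

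\begin{Lem}[{\cite[Chapters 1 and 2]{FOT}, \cite{Lan}}]\label{lem: dirichlet}
There is a form $\D(u,v)$ on $\dot H^\alpha(\R^d)$, equal to a positive multiple of $\int\nabla u\cdot\nabla v$ if $\alpha=1$ and of
\[
\iint\frac{(u(z)-u(\zbar))(v(z)-v(\zbar))}{|z-\zbar|^{d+2\alpha}}\,dz\,d\zbar
\]
if $\alpha<1$, with the following property. For every measure $\gamma$ of finite cost, $c_\gamma$ is a quasi-continuous element of $\dot H^\alpha$, and $\D(c_\gamma,v)=\int v\,d\gamma$ for all quasi-continuous $v\in\dot H^\alpha$. Moreover, composition with a Lipschitz function vanishing at $0$ preserves $\dot H^\alpha$ and quasi-continuity.
\end{Lem}

\section{Proof of Lemma \ref{lem: polar}}\label{app: polar}
\begin{proof}
Consider case (b) first. Choose a Borel function $\vartheta:W\to(0,\infty)$ in $L^2(\omega)$, and let $N'=N\cap\{S^\vartheta<\infty\}$. On the disjoint union $\Omega=W\sqcup X\sqcup Y$, define finite measures
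\[
\mathfrak m=\vartheta^2\omega+\mu+\nu,\qquad m_z=S(z,\cdot)\vartheta\,\omega+\delta_x+\delta_y\quad(z\in N').
\]
The map $z\mapsto m_z$ is Borel and injective. By the Lusin--Souslin theorem, its image $\Gamma$ is Borel and its inverse is Borel.

Suppose that alternative (i) of Lemma \ref{lem: ads} holds. Pull $\eta$ back to a probability measure $\gamma$ on $N'$. The barycenter is $k\vartheta\,\omega+\gamma_X+\gamma_Y$, where $k=\int S(z,\cdot)\,d\gamma(z)$. Hence $\gamma_X\ll\mu$, $\gamma_Y\ll\nu$, and
\[
Q(\gamma)=\int(k/\vartheta)^2\vartheta^2\,d\omega<\infty .
\]
So $\gamma\in\K$ and $\gamma(N)=1$, a contradiction.

Alternative (ii) therefore holds, and $S^{\vartheta G}(z)+G(x)+G(y)=\infty$ on $N'$. Since $G$ is finite a.e.\ on $X$ and on $Y$, the function $g=\vartheta(1+G|_W)\in L^2(\omega)$ has the required property.

In case (a), let $\gamma$ be any measure with absolutely continuous marginals. Its restriction to $\{c(z,z)\le n\}$ belongs to $\K$ for each $n$, so $\gamma(N)=0$. Case (b) for the zero cost now shows that $N$ is marginally null.
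\end{proof}

\section{Proof of Theorem \ref{thm: riesz}}\label{app: riesz}
\begin{proof}
(1) We have
\[
c(z,\zbar)\le\int_0^\infty st^{-s-1}1_{\{|x-\xbar|<t\}}1_{\{|y-\ybar|<t\}}\,dt .
\]
Integrate this first against $d\nu(y)$ and then against $d\pi(\zbar)$. For every $\pi\in\Pi$ and every $x$, we get
\[
\int c_\pi(x,y)\,d\nu(y)\le\int_0^\infty st^{-s-1}\min\{1,Ct^d\}\,dt<\infty .
\]
The same bound holds with $x$ and $y$ exchanged. In particular $Q(P)<\infty$. A solution $\pi$ exists by weak compactness and lower semi-continuity, and $V>0$ because $c>0$.

Proposition \ref{prop: potentials} with $\epsilon=0$ gives potentials that are essentially bounded above. Since $\phi\oplus\psi=c_\pi\ge0$ $\pi$-a.e., they are also essentially bounded below. So we may assume $|\phi|,|\psi|\le A$. Set each potential equal to $-A$ where the density of its marginal vanishes. Then $\phi\oplus\psi\le c_\pi$ Lebesgue-a.e.

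The average of $c(\cdot,\zbar)$ over the product of balls $B_r(x)\times B_r(y)$ is at most $C\,c(z,\zbar)$. This is clear if $|z-\zbar|\ge4r$. Otherwise it holds because the average is at most a constant times $r^{-s}$, as $s<d$. By dominated convergence, the averages of $c_\pi$ over these sets tend to $c_\pi(z)$ as $r\to0$, whenever $c_\pi(z)<\infty$.

Replace $\phi(x)$ by the lower limit of its averages over $B_{1/n}(x)$, and do the same for $\psi$. By the Lebesgue differentiation theorem, this changes the potentials only on null sets. Now $\phi\oplus\psi\le c_\pi=S^{S_\pi}$ everywhere, with equality $\pi$-a.e. Since $J(\phi,\psi)=V=\|S_\pi\|^2$, part (1) follows.

(2) We first bound $c_\pi$, by the classical argument of Ugaheri. By lower semi-continuity, $c_\pi\le2A$ on $\mathrm{spt}(\pi)$. If $z^*$ is a point of $\mathrm{spt}(\pi)$ nearest to $z$, then $|z^*-\zbar|\le2|z-\zbar|$ for $\zbar\in\mathrm{spt}(\pi)$. Hence $c_\pi\le K:=2^{s+1}A$ everywhere.

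This bound implies a well-known trace inequality. Let $v\in\dot H^\alpha$ be bounded, non-negative and quasi-continuous. From $2v(z)v(\zbar)\le v(z)^2+v(\zbar)^2$ we get $Q(v\pi)\le K\int v^2\,d\pi$. By Lemma \ref{lem: dirichlet},
\[
\int v^2\,d\pi=\D(c_{v\pi},v)\le Q(v\pi)^{1/2}\D(v,v)^{1/2}.
\]
Therefore
\begin{equation}\label{eqn: trace}
\int v^2\,d\pi\le K\,\D(v,v).
\end{equation}

Let $|e|\le1$, and let $\pi^e$ be the image of $\pi$ under $(x,y)\mapsto(x+e,y)$. Then $c_{\pi^e}(x,y)=c_\pi(x-e,y)$. Define the bounded functions
\[
U=c_{\pi^e}-c_\pi,\qquad a(x)=\phi(x-e)-\phi(x).
\]
Apply part (1) at the points $(x,y)$ and $(x-e,y)$. The term $\psi(y)$ cancels, and we obtain
\begin{equation}\label{eqn: compare}
U\ge a\quad\pi\text{-a.e.},\qquad U\le a\quad\pi^e\text{-a.e.}
\end{equation}

For real $t$ and $t'$, the Cauchy--Schwarz inequality gives
\[
\big(t_+^{p/2}-(t')_+^{p/2}\big)^2\le\frac{p^2}{4(p-1)}\,(t-t')\big(t_+^{p-1}-(t')_+^{p-1}\big),
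\]
and the constant is at most $p/2$. This, or the chain rule if $\alpha=1$, yields the Stroock--Varopoulos inequality $\D(U_+^{p/2},U_+^{p/2})\le\frac p2\D(U,U_+^{p-1})$. We combine it with \eqref{eqn: compare}, \eqref{eqn: trace}, Lemma \ref{lem: dirichlet} and H\"older's inequality:
\begin{align*}
\int a_+^p\,d\mu&\le\int U_+^p\,d\pi\le\frac{Kp}2\,\D(U,U_+^{p-1})=\frac{Kp}2\int U_+^{p-1}\,d(\pi^e-\pi)\\
&\le\frac{Kp}2\int a_+^{p-1}\Big(\frac{\varrho(\cdot-e)}{\varrho}-1\Big)\,d\mu\le\frac{KpL}2\,|e|\,\|a_+\|_{L^p(\mu)}^{p-1}.
\end{align*}
Thus $\|(\phi(\cdot-e)-\phi)_+\|_{L^p(\mu)}\le KpL|e|/2$.

Apply this estimate to $e$ and to $-e$, and recall that $\varrho$ is bounded away from zero on balls. We obtain $\|\phi(\cdot-e)-\phi\|_{L^p(B_R(0))}\le C_R|e|$ for every $R$. Hence $\phi\in W^{1,p}_{\mathrm{loc}}$. By Morrey's embedding, $\phi$ has a representative that is locally H\"older continuous with exponent $1-d_1/p$. The lower limit of averages chosen in part (1) is this representative. The same argument applies to $\psi$.
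\end{proof}

\end{appendices}
\end{document}
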